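# The Hamiltonian Inclusion for $W^{1,1}$ Local Minimizers and the Edges of the Velocity Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A counter-example of Vinter shows that, when the velocity sets are not convex, a $W^{1,1}$ local minimizer may violate Clarke's Hamiltonian inclusion. We ask in which directions the inclusion can be violated. For bounded Lipschitz differential inclusions, it is shown that some Euler Lagrange costate always satisfies the Hamiltonian inclusion up to a reaction term. This term lies in the span of the normal cone to the convexified velocity set, and vanishes when the optimal velocity is an extreme point of that set.

For problems with a terminal cost and separated endpoint constraints, it follows that the Hamiltonian inclusion itself holds unless the optimal velocity spends positive time on an edge. In particular it holds for such problems in the plane, and for those whose velocity sets have smooth boundary. Both the reaction space and the edge criterion are sharp at every velocity that is not a limit of extreme points.

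For normal minimizers, the positive results extend to the partially convexified inclusion, and no reaction is needed at almost every time at which the costate is unique. As an application, Lipschitz $W^{1,1}$ local minimizers of locally Lipschitz, superlinear Lagrangians satisfy the partially convexified inclusion if the state is scalar or the Lagrangian is differentiable in the velocity.

**Keywords:** Optimal Control, Differential Inclusions, Hamiltonian Inclusion, Local Minimizers.

## 1 Introduction

Necessary conditions for the optimal control of differential inclusions come in Euler Lagrange and Hamiltonian forms. In the absence of convexity, these two forms apply to different classes of local minimizers. We examine this discrepancy for the problem

$$(P)\quad\begin{cases}\text{Minimize } J(x):=g(x(0),x(1)) \text{ over } x\in W^{1,1}([0,1];\mathbb R^n)\text{ such that}\\ \dot x(t)\in F(t,x(t))\ \text{ a.e.},\qquad (x(0),x(1))\in C.\end{cases}$$

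A feasible arc $\bar x$ is a *$W^{1,1}$ local minimizer*, with radius $\delta>0$, if $J(x)\ge J(\bar x)$ for every feasible $x$ with $\|x-\bar x\|_{W^{1,1}}\le\delta$. Here $\|x\|_{W^{1,1}}=|x(0)|+\|\dot x\|_{L^1}$. Use of the uniform norm gives the narrower class of *$L^\infty$ local minimizers*. We call (P) a *terminal cost problem* if $g$ depends only on $x(1)$ and $C=C_0\times C_1$.

The following hypotheses are in force throughout. They involve integrable functions $c$, $k$ and a number $\epsilon_0>0$, and the last two are required for a.e. $t$ and all $x,x'\in\bar x(t)+\epsilon_0\mathbb B$.

(H1): $F$ is $\mathcal L\times\mathcal B$ measurable with non-empty closed values, $g$ is locally Lipschitz and $C$ is closed.

(H2): $F(t,x)\subset c(t)\mathbb B$.

(H3): $F(t,x)\subset F(t,x')+k(t)|x-x'|\mathbb B$.

Let $H(t,x,p)=\max_{v\in F(t,x)}p\cdot v$, and define

$$\begin{aligned}\mathcal E(t,p)&=\operatorname{co}\{q\mid (q,p)\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\},\\ \mathcal H(t,p)&=\{q\mid(-q,\dot{\bar x}(t))\in\operatorname{co}\partial_{x,p}H(t,\bar x(t),p)\},\\ \mathcal H_0(t,p)&=\operatorname{co}\{q\mid(-q,\dot{\bar x}(t))\in\partial_{x,p}H(t,\bar x(t),p)\}\ \subset\ \mathcal H(t,p).\end{aligned}$$

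For $\lambda\ge0$ and $p\in W^{1,1}$, the relevant conditions are these:

(T): $(p(0),-p(1))\in\lambda\partial g(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1))$ (transversality),

(W): $p(t)\cdot\dot{\bar x}(t)=H(t,\bar x(t),p(t))$ a.e. (Weierstrass condition),

(EL): $\dot p(t)\in\mathcal E(t,p(t))$ a.e. (Euler Lagrange inclusion),

(HI): $\dot p(t)\in\mathcal H(t,p(t))$ a.e. (Hamiltonian inclusion),

(HI$_0$): $\dot p(t)\in\mathcal H_0(t,p(t))$ a.e. (partially convexified Hamiltonian inclusion).

A non-zero pair $(\lambda,p)$ satisfying (T), (W) and (EL) will be called an *Euler Lagrange multiplier*. We shall use three known theorems.

**Theorem 1.1** (Euler Lagrange Inclusion; [4], [14], [12, Chap. 7]). *Every $W^{1,1}$ local minimizer has an Euler Lagrange multiplier.*

**Theorem 1.2** (Hamiltonian Inclusion; Clarke [3]). *For every $L^\infty$ local minimizer, some non-zero $(\lambda,p)$ satisfies (T) and (HI).*

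**Theorem 1.3** (Dualization; [10], see also [1]). *Define $\mathcal E_{\rm co}$ in the same way as $\mathcal E$, with $\operatorname{co}F$ in place of $F$. Then $\mathcal E_{\rm co}(t,p)\subset\mathcal H_0(t,p)$.*

For convex velocity sets, therefore, one costate satisfies all five conditions. (An early result of this kind is in [7].) Vinter [13] showed that the non-convex case is different. He exhibited a terminal cost problem in $\mathbb R^3$ with a $W^{1,1}$ local minimizer at which (T) and (HI) are incompatible. He noted that the failure persists for finite Lagrangians, and also when $F(t,\bar x(t))$ is convex for every $t$.

The example refuted the assertion in [4, Thm. 7] that (HI$_0$) holds for $W^{1,1}$ local minimizers that are normal in the Euler Lagrange sense. Vinter proved a substitute for $L^\infty$ local minimizers, under a different normality hypothesis. Ioffe [5] has since extended the theorems of Clarke and Vinter to unbounded velocity sets. The related question of relaxation gaps is treated in [9], and the part played there by the choice of topology is reviewed in [8].

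The counter-example prompts some questions which, to our knowledge, have not been considered.

- In which directions can the costate of a $W^{1,1}$ local minimizer be forced to depart from the Hamiltonian inclusion?
- Convexity of the velocity sets along the minimizer does not prevent the departure. Is there another property of these sets that does?

In Section 2 we confine the departure to a subspace determined by $F(t,\bar x(t))$ and $\dot{\bar x}(t)$. For terminal cost problems, we deduce that it is enough for the optimal velocity to avoid the *edges* of $\operatorname{co}F(t,\bar x(t))$. Section 3 shows that both answers are sharp at velocities that are not limits of extreme points, and Section 4 compares them with Vinter's example.

Section 5 returns to the normality hypothesis of [4]. The assertion made there is shown to be true up to the same subspace, and true without correction whenever the costate is unique. Section 6 treats finite Lagrangians.

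**Notation:** $\mathbb B$ is the closed unit ball, $a^+=\max\{a,0\}$, and ri denotes relative interior. The symbols $\partial$ and $N_D$ denote the limiting subdifferential and the limiting normal cone. The following facts are standard; see [2], [11], [12].

(F1): For a.e. $t$, the sets $\mathcal E(t,p)$, $\mathcal H(t,p)$ and $\mathcal H_0(t,p)$ are convex, possibly empty, subsets of $k(t)|p|\mathbb B$. They have closed graph in $p$, and are multiplied by $\beta>0$ when $p$ is.

(F2): Suppose that arcs $p_i$ are uniformly bounded and that the $|\dot p_i|$ have a common integrable bound. Then a subsequence converges uniformly to an arc $p\in W^{1,1}$. For a.e. $t$, $\dot p(t)$ lies in the convex hull of the cluster points of $\dot p_i(t)$ along that subsequence.

(F3): For locally Lipschitz $f$, every limit of gradients at points tending to $y$ belongs to $\partial f(y)$, and the convex hull of these limits is $\operatorname{co}\partial f(y)$.

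After composing $F(t,\cdot)$ with the projection onto $\bar x(t)+\epsilon_0\mathbb B$, we may suppose that (H2) and (H3) hold for all $x,x'$. We accordingly take $\delta\le\epsilon_0$. We also suppose that $c\ge1$.

## 2 The Hamiltonian Inclusion with a Reaction Term

For a compact set $K\subset\mathbb R^n$ and $v\in K$, put

$$N(K,v)=\{p\mid p\cdot(w-v)\le0\text{ for all }w\in K\},$$

$$R(K,v)=\begin{cases}\{0\}&\text{if $v$ is an extreme point of }\operatorname{co}K,\\ \operatorname{span}N(K,v)&\text{otherwise.}\end{cases}$$

**Definition** The point $v$ is an *edge point* of $K$ if $\dim R(K,v)\ge2$. Equivalently, $v$ is not an extreme point of $\operatorname{co}K$, and it lies on two distinct supporting hyperplanes of $\operatorname{co}K$.

Write $N(t)$ and $R(t)$ for these sets when $K=F(t,\bar x(t))$ and $v=\dot{\bar x}(t)$. Condition (W) says that $p(t)\in N(t)$.

**Theorem 2.1** (Hamiltonian Inclusion with Reaction). *Let $\bar x$ be a $W^{1,1}$ local minimizer for (P), and assume (H1)–(H3). Then there is an Euler Lagrange multiplier $(\lambda,p)$ such that*

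$$\dot p(t)\in\mathcal H(t,p(t))+R(t)\quad\text{a.e.}\tag{1}$$

**Corollary 2.2** (Hamiltonian Inclusion off the Edges). *Suppose in addition that (P) is a terminal cost problem and that, for a.e. $t$, $\dot{\bar x}(t)$ is not an edge point of $F(t,\bar x(t))$. Then some non-zero $(\lambda,p)$ satisfies (T) and (HI).*

*The condition on edge points is automatic if $n\le2$. It is also automatic if each $F(t,\bar x(t))$ is the closure of an open set with $C^1$ boundary, or a union of closed balls of positive radius.*

The idea of the proof is as follows. Chattering that is confined to a small set of times is small in $W^{1,1}$, so (HI) can be obtained on any prescribed small set. We then let these sets sweep through $[0,1]$. The costate changes from one set to the next, but its values always lie in $N(t)$, and this controls its derivative modulo $\operatorname{span}N(t)$.

Let $X$ be the set of times at which $\dot{\bar x}(t)$ is an extreme point of $\operatorname{co}F(t,\bar x(t))$. It is measurable, being the zero set of the measurable function $\max\{|w|\mid\dot{\bar x}(t)\pm w\in\operatorname{co}F(t,\bar x(t))\}$. Put

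$$\omega(t)=\max\{|v-\dot{\bar x}(t)|\mid v\in F(t,\bar x(t))\}.$$

The first lemma combines Theorem 1.2 with the familiar device of recording the deviation of the velocity in an extra state (cf. [12]). It also uses a theorem of Visintin [15]: if $v_i\to v$ weakly in $L^1$, and for a.e. $t$ all the $v_i(t)$ lie in a closed convex set of which $v(t)$ is an extreme point, then $v_i\to v$ in $L^1$ norm.

**Lemma 2.3** *Let $\bar x$ be a $W^{1,1}$ local minimizer with radius $\delta$, and let $S$ be a measurable set with $\int_S\omega\,dt<\delta$. Then some non-zero $(\lambda,p)$ satisfies (T), (W) and, almost everywhere,*

$$\dot p\in\mathcal H(t,p)\text{ on }S,\qquad\dot p\in\mathcal E(t,p)\text{ off }S,\qquad\dot p\in\mathcal H_0(t,p)\text{ on }X.\tag{2}$$

**Proof.** Let $Y=[0,1]\setminus(S\cup X)$. Set $\gamma=1/c$ on $Y$ and $\gamma=0$ elsewhere. Adjoin a scalar state $z$, free at both ends, keep the cost $J$, and take the velocity sets

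$$\tilde F(t,x,z)=\{(v,\gamma(t)|v-\dot{\bar x}(t)|^2)\mid v\in F(t,x)\}.$$

These satisfy (H1)–(H3), with $5c$ and $5k$ in place of $c$ and $k$.

We claim that $(\bar x,0)$ is an $L^\infty$ local minimizer. Take feasible arcs $(x_i,z_i)$ converging uniformly to it. Then $\dot x_i\to\dot{\bar x}$ weakly in $L^1$. The projection of $\dot x_i(t)$ onto $\operatorname{co}F(t,\bar x(t))$ differs from $\dot x_i(t)$ by at most $k(t)\|x_i-\bar x\|_{L^\infty}$. Visintin's theorem, applied to these projections on $X$, gives $\int_X|\dot x_i-\dot{\bar x}|\,dt\to0$. Furthermore,

$$\int_Y|\dot x_i-\dot{\bar x}|\,dt\le\|c\|_{L^1}^{1/2}(z_i(1)-z_i(0))^{1/2}\to0,\qquad\limsup_i\int_S|\dot x_i-\dot{\bar x}|\,dt\le\int_S\omega\,dt.$$

So $\|x_i-\bar x\|_{W^{1,1}}<\delta$ for large $i$, and then $J(x_i)\ge J(\bar x)$. The claim follows.

Apply Theorem 1.2. The Hamiltonian

$$\tilde H(t,x,p,\rho)=\max_{v\in F(t,x)}\{p\cdot v+\rho\gamma(t)|v-\dot{\bar x}(t)|^2\}$$

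does not depend on $z$, so the costate $\rho$ of $z$ is constant. It is zero by transversality. We obtain a non-zero $(\lambda,p)$ satisfying (T) and

$$(-\dot p(t),\dot{\bar x}(t),0)\in\operatorname{co}\partial_{x,p,\rho}\tilde H(t,\bar x(t),p(t),0)\quad\text{a.e.}\tag{3}$$

On $S$ we have $\tilde H=H$, which gives the first relation in (2).

Now fix $t$ satisfying (3), and suppress it. At a point $(x',p',\rho')$ where $\tilde H$ is differentiable, the maximizer $v'$ is unique and the gradient has the form $(-q',v',\gamma|v'-\dot{\bar x}|^2)$. For $(x,v)\in\operatorname{Gr}F$,

$$p'\cdot v+\rho'\gamma|v-\dot{\bar x}|^2\le p'\cdot v'+\rho'\gamma|v'-\dot{\bar x}|^2-q'\cdot(x-x')+o(|x-x'|).$$

Hence $(q',p'+2\rho'\gamma(v'-\dot{\bar x}))$ is a Fréchet normal to $\operatorname{Gr}F$ at $(x',v')$. By (3) and (F3), there is a finite convex combination, with positive weights,

$$(\dot p,\dot{\bar x},0)=\sum_j\alpha_j\,(q_j,v_j,\gamma|v_j-\dot{\bar x}|^2),$$

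in which

$$v_j\in F(\bar x),\qquad p\cdot v_j=H(\bar x,p),\qquad(q_j,p)\in N_{\operatorname{Gr}F}(\bar x,v_j).$$

When $\gamma=0$ we also have $(-q_j,v_j)\in\partial H(\bar x,p)$.

Condition (W) follows by averaging. If $t\in Y$, the last coordinate forces every $v_j$ to equal $\dot{\bar x}$. If $t\in X$, extremality forces the same conclusion. Therefore $\dot p\in\mathcal E(t,p)$ on $Y\cup X$, and $\dot p\in\mathcal H_0(t,p)$ on $X$. ∎

**Lemma 2.4** *Let $p_0,p_1,p_2,\dots$ be absolutely continuous arcs with $p_m\to p_0$ pointwise, and let $Z(t)=\operatorname{span}\{p_m(t)\mid m\ge0\}$. Then, for a.e. $t$,*

$$\operatorname{dist}(\dot p_m(t)-\dot p_0(t),Z(t))\to0.$$

**Proof.** The derivative of an absolutely continuous function vanishes a.e. on the zero set of the function. There are only countably many finite exterior products of the $p_m$. So, for a.e. $t$, all the $p_m$ are differentiable at $t$, and every such product that vanishes at $t$ has zero derivative there.

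Fix such a $t$. If $Z(t)=\{0\}$, all the $\dot p_m(t)$ vanish. Otherwise choose a basis $p_{m_1}(t),\dots,p_{m_d}(t)$ of $Z(t)$ and put $\Omega=p_{m_1}\wedge\dots\wedge p_{m_d}$. Each product $p_m\wedge\Omega$ vanishes at $t$. Differentiating and subtracting gives

$$(\dot p_m(t)-\dot p_0(t))\wedge\Omega(t)=-(p_m(t)-p_0(t))\wedge\dot\Omega(t)\to0.$$

It remains to note that $|\xi\wedge\Omega(t)|=|\Omega(t)|\operatorname{dist}(\xi,Z(t))$ for every $\xi$, and that $\Omega(t)\neq0$. ∎

The next lemma is stated so that it can be used again in Section 5.

**Lemma 2.5** *Let $\mathcal G$ be either $\mathcal H$ or $\mathcal H_0$. Suppose that, for every $S$ of sufficiently small measure, some non-zero $(\lambda,p)$ satisfies (T), (W) and (2), with $\mathcal G$ in place of $\mathcal H$. Then some Euler Lagrange multiplier satisfies $\dot p\in\mathcal G(t,p)+R(t)$ a.e.*

**Proof.** Let $S_{jm}$ be the set of $t\in[0,1]$ for which the fractional part of $mt$ is less than $2^{-j}$. Its measure is $2^{-j}$. For large $j$, take corresponding pairs $(\lambda_{jm},p_{jm})$, normalized by $\lambda_{jm}+\|p_{jm}\|_{L^\infty}=1$. By (F1), $|\dot p_{jm}|\le k$.

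Fix $j$, and restrict $m$ to a subsequence along which $(\lambda_{jm},p_{jm})$ converges uniformly, to $(\lambda_j,p_j)$ say. For every measurable $A$,

$$\operatorname{meas}(A\cap S_{jm})\to2^{-j}\operatorname{meas}A\quad\text{as }m\to\infty.$$

Thus a set that misses $S_{jm}$ for all large $m$ is null. Consequently a.e. $t$ belongs to infinitely many of the $S_{jm}$.

At a.e. $t$, therefore, the sequence $\dot p_{jm}(t)$ has a cluster point $q\in\mathcal G(t,p_j(t))$, by (F1). All the vectors $p_{jm}(t)$ and $p_j(t)$ lie in $N(t)$, so Lemma 2.4 gives $\dot p_j(t)-q\in\operatorname{span}N(t)$. We have shown that

$$\dot p_j(t)\in\mathcal G(t,p_j(t))+\operatorname{span}N(t)\quad\text{a.e.}\tag{4}$$

Along a subsequence of the indices $j$, $(\lambda_j,p_j)$ converges uniformly to a non-zero pair $(\lambda,p)$. This pair satisfies (T) and (W), and also (4), by (F1) and (F2).

Choose $m(j)$ so that $p_{j,m(j)}\to p$ uniformly. The measures of the sets $S_{j,m(j)}$ are summable, so a.e. $t$ lies in only finitely many of them. Applying (F1) and (F2) to this sequence gives (EL). It also gives $\dot p\in\mathcal H_0(t,p)\subset\mathcal G(t,p)$ a.e. on $X$. Off $X$ we have $R(t)=\operatorname{span}N(t)$, and the proof is complete. ∎

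**Proof of Theorem 2.1.** Since $\omega\le2c$, Lemma 2.3 applies to all sets of sufficiently small measure. Use Lemma 2.5 with $\mathcal G=\mathcal H$. ∎

**Proof of Corollary 2.2.** Take $(\lambda,p)$ from Theorem 2.1. If $p\equiv0$, then (1) shows that $\mathcal H(t,0)$ is non-empty. It equals $\{0\}$ by (F1), so (HI) holds.

Otherwise $p$ vanishes nowhere, because $|\dot p|\le k|p|$. Since $p(t)\in N(t)$ and $\dim R(t)\le1$, we have $R(t)\subset\mathbb Rp(t)$. Measurable selection gives a scalar function $\alpha$ with $\dot p-\alpha p\in\mathcal H(t,p)$, and $|\alpha|\le2k$ by (F1). Put $\beta(t)=\exp\int_t^1\alpha\,ds$ and $\tilde p=\beta p$. Then

$$\dot{\tilde p}=\beta(\dot p-\alpha p)\in\mathcal H(t,\tilde p).$$

Moreover $\tilde p(1)=p(1)$, and $\tilde p(0)$ is a positive multiple of $p(0)\in N_{C_0}(\bar x(0))$. So $(\lambda,\tilde p)$ satisfies (T).

For the last assertions, a non-extreme point $v$ is interior to a segment in $\operatorname{co}K$, and $N(K,v)$ is orthogonal to that segment. Hence $\dim R(K,v)\le n-1$. If $K$ is the closure of an open set with $C^1$ boundary, or if $v$ lies in a ball of positive radius contained in $K$, then $N(K,v)$ is contained in a ray. ∎

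## 3 A Family of Examples

Say that a problem (P) is *modelled on* $(K,v)$ if $\bar x(t)=tv$ is a $W^{1,1}$ local minimizer, (H1)–(H3) hold, and $F(t,\bar x(t))=K$ for all $t$. The construction below develops the mechanism of [13]. Velocities near $v$ are penalized in a way that the Hamiltonian does not register at the relevant costates.

**Proposition 3.1** *Let $K$ be compact, and let $v\in K$ lie outside the closure of the set of extreme points of $\operatorname{co}K$.*

*(a): Let $R'$ be a subspace that does not contain $R(K,v)$. Then there is a problem modelled on $(K,v)$ for which no non-zero $(\lambda,p)$ satisfies (T), $|\dot p|\le k|p|$ and $\dot p\in\mathcal H(t,p)+R'$. In particular, $R'$ cannot replace $R(t)$ in Theorem 2.1.*

*(b): If $v$ is an edge point, there is a terminal cost problem modelled on $(K,v)$ for which no non-zero $(\lambda,p)$ satisfies (T) and (HI).*

*(c): If $v$ is an edge point and $\operatorname{co}K$ has interior points, there is a problem modelled on $(K,v)$, with fixed initial state, free terminal state and linear cost, for which $p\equiv0$ is the only solution of (HI).*

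**Proof.** The substitution $x\mapsto x-tv$ reduces matters to the case $v=0$. Write $N=N(K,0)$ and $R=\operatorname{span}N$, and let $\Pi$ be the orthogonal projection onto $R$. Choose $\rho>0$ such that every extreme point of $\operatorname{co}K$ has norm at least $\rho$, and set $\psi(w)=(1-|w|/\rho)^+$.

Take a matrix $A=\Pi A\Pi$, a unit vector $e$, and $q_0,q_1\in\operatorname{ri}N$ with $q_0\cdot e>0$ and $q_1\cdot e>0$. For $M>0$ define

$$F(x)=\{w+Ax-M\psi(w)|\Pi x|\,e\mid w\in K\}.$$

This multifunction is Lipschitz, and $F(0)=K$. A linear function attains its maximum over $K$ at an extreme point of $\operatorname{co}K$, where $\psi=0$. Hence

$$H(x,p)=p\cdot Ax+\max_{w\in K}p\cdot w\quad\text{and}\quad\mathcal H(t,p)\subset\{-A^Tp\}\qquad\text{if }p\cdot e>0.\tag{5}$$

We claim that, for suitable $M$ and $\delta>0$,

$$q_1\cdot x(1)\le q_0\cdot x(0)\quad\text{for all $F$-trajectories with }\|x\|_{W^{1,1}}\le\delta.\tag{6}$$

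Put $q(t)=(1-t)q_0+tq_1$. Choose $\gamma>0$ so that $q(t)\cdot e\ge\gamma$ and $q(t)+\gamma(R\cap\mathbb B)\subset N$ for all $t$. The latter inclusion gives $q(t)\cdot w\le-\gamma|\Pi w|$ for $w\in K$. Let $a=\|A\|+\max_t|\dot q+A^Tq|$. Take $\tau$ to be the reciprocal of an integer, with $a\tau\le\min\{1/2,\gamma/4\}$, and set $M=2/\tau$.

Given a trajectory $x$, select a measurable $w(t)\in K$ that generates it, and write

$$y=\Pi x,\qquad D=|\Pi w|+M\psi(w)|y|.$$

Since $\dot q+A^Tq\in R$,

$$\frac d{dt}(q\cdot x)\le a|y|-\gamma D,\qquad|\dot y|\le a|y|+D.\tag{7}$$

We have $|w|\le|\dot x|+(\|A\|+M)|x|$, so $\delta$ can be chosen to ensure that $\|w\|_{L^1}\le\rho\tau/2$. On any interval $I$ of length $\tau$ we then have $\int_I\psi(w)\,dt\ge\tau/2$, whence $\min_I|y|\le\int_ID\,dt$. The second inequality in (7) now gives

$$\max_I|y|\le2\int_ID\,dt+a\tau\max_I|y|,\qquad\text{so}\qquad\max_I|y|\le4\int_ID\,dt.$$

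Thus $\int_Ia|y|\,dt\le\gamma\int_ID\,dt$. Integrating the first inequality in (7) over consecutive intervals proves (6).

(a): Choose a unit vector $e$ orthogonal to $R'$ but not to $R$. The set $\operatorname{ri}N$ is non-empty and open in $R$. After changing the sign of $e$ if necessary, we can therefore find $q_0\in\operatorname{ri}N$ with $q_0\cdot e>0$.

Take $q_1=2q_0$ and $A=0$, and minimize $q_0\cdot x(0)-q_1\cdot x(1)$ with both endpoints free. By (6), $\bar x\equiv0$ is a $W^{1,1}$ local minimizer. A pair with the stated properties has $p(0)=\lambda q_0$ and $p(1)=2\lambda q_0$. Also $\lambda>0$, since $|\dot p|\le k|p|$. But (5) shows that $p\cdot e$ stays constant as long as it is positive, a contradiction.

(b): Choose linearly independent unit vectors $q_0,q_1\in\operatorname{ri}N$. Let $e$ be the direction of $q_0+q_1$, and take $A=0$. Minimize $-q_1\cdot x(1)$ subject to $q_0\cdot x(0)\le0$. Again (6) gives local minimality.

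A non-zero solution of (T) and (HI) has $p(1)=\lambda q_1$ with $\lambda>0$, and $p$ is constant by (5). But (T) also requires $p(0)$ to be a multiple of $q_0$, which is impossible.

(c): Let $w_0$ be interior to $\operatorname{co}K$. Then $p\cdot w_0<0$ for all $p\in N\setminus\{0\}$, so $e=-\Pi w_0/|\Pi w_0|$ satisfies $p\cdot e>0$ for these $p$. Choose a unit vector $e'\in R$ orthogonal to $e$, and put

$$A=\pi(e'e^T-e\,e'^T).$$

Take a non-zero $q_0=q_1\in\operatorname{ri}N$, and minimize $-q_1\cdot x(1)$ subject to $x(0)=0$. Local minimality follows from (6).

A non-zero solution $p$ of (HI) vanishes nowhere. Since (HI) implies (W), it takes values in $N$, and so $p(t)\cdot e>0$ for all $t$. By (5), $\dot p=Ap$. This flow rotates the plane of $e$ and $e'$ through the angle $\pi$, so $p(1)\cdot e=-p(0)\cdot e$, a contradiction. ∎

## 4 Discussion

(i): Suppose that the extreme points of $\operatorname{co}K$ form a closed set, as they do when $K$ is a finite union of polytopes. Then Sections 2 and 3 give two exact criteria.

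- Conditions (T) and (HI) have a non-zero solution for *every* problem modelled on $(K,v)$ if and only if $v$ is an extreme point or an interior point of $\operatorname{co}K$.
- They have a non-zero solution for every *terminal cost* problem modelled on $(K,v)$ if and only if $v$ is not an edge point.

Convexity of $K$ plays no part in either criterion.

(ii): The least dimension in which the Hamiltonian inclusion can fail is two for general problems, and three for terminal cost problems. Vinter's example thus has the smallest dimension possible in its class. Proposition 3.1(a), applied in the plane, also shows that the restriction to terminal cost problems cannot be dropped from Corollary 2.2.

(iii): In [13], the cost $\frac12x_1(1)-x_2(1)$ is minimized subject to

$$\dot x\in\{(0,x_1,1),\ (0,x_1,-1),\ (0,\min\{x_1,0\},0)\},\qquad x_1(0)\ge0,\quad x_2(0)=x_3(0)=0.$$

The minimizer is $\bar x\equiv0$. Its velocity is an edge point, with $R(t)=\mathbb R^2\times\{0\}$. The costate $p\equiv(-\frac12,1,0)$ satisfies (1) with reaction $(1,0,0)$.

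Here $\omega\equiv1$, and $\delta=\frac12$ is an admissible radius. With $\lambda=1$, the terminal condition and (2) give $p_1(0)\ge\operatorname{meas}S-\frac12$, whereas (T) requires $p_1(0)\le0$. So the bound $\delta$ in Lemma 2.3 cannot be increased.

(iv): In that example (HI) has non-zero solutions, and the contradiction arises only on combining it with (T). Proposition 3.1(c) shows that the failure can be more severe. When $K$ is a cube and $v$ is the midpoint of an edge, for instance, (HI) may have no non-zero solution along the minimizer, whatever boundary conditions are imposed.

(v): We make no sharpness claim at non-extreme velocities that are limits of extreme points. Nor do we claim that $\mathcal H_0$ can always replace $\mathcal H$ in (1). The next section shows that it can for normal minimizers.

## 5 Partial Convexification and Uniqueness of the Costate

**Definition** The arc $\bar x$ is *normal* if it has no Euler Lagrange multiplier with $\lambda=0$. We write $\mathcal P$ for the set of $p$ such that $(1,p)$ is an Euler Lagrange multiplier, and

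$$U=\{t\in[0,1]\mid p(t)=p'(t)\text{ for all }p,p'\in\mathcal P\}.$$

**Theorem 5.1** *Let $\bar x$ be a normal $W^{1,1}$ local minimizer for (P), and assume (H1)–(H3).*

*(a): Some $p\in\mathcal P$ satisfies $\dot p(t)\in\mathcal H_0(t,p(t))+R(t)$ a.e. Under the further hypotheses of Corollary 2.2, (T) and (HI$_0$) have a solution with $\lambda=1$.*

*(b): Every $p\in\mathcal P$ satisfies $\dot p(t)\in\mathcal H_0(t,p(t))$ for a.e. $t\in U$. In particular, if $\mathcal P$ has only one element, that element satisfies (HI$_0$).*

**Remarks**

(a): Normality is automatic when one endpoint is free. Part (b) places no restriction on the shape of the velocity sets. In Vinter's example $U=\{1\}$, and part (b) shows that non-uniqueness of the costate is unavoidable in any normal counter-example.

(b): The passage from normality to a Hamiltonian condition, by way of penalization and relaxation, is the strategy of [4] and [13]. The difference here is that we relax only on small sets of times. Lemma 5.2 is a variant of the usual estimates of sensitivity in terms of multipliers (cf. [2]).

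The hypotheses of Theorem 5.1 are assumed for the rest of this section. The set $\mathcal P$ is non-empty by Theorem 1.1. It is bounded, since otherwise normalization and (F2) would produce a multiplier with $\lambda=0$. By (F1) and (F2), it is compact in the uniform norm. Define

$$\sigma(u)=\max_{p\in\mathcal P}\int_0^1p\cdot u\,dt\qquad(u\in L^1).$$

A *perturbed process* is a pair $(x,u)\in W^{1,1}\times L^1$ with $\dot x\in F(t,x)+u$ a.e. and $(x(0),x(1))\in C$. Unlabelled norms are those of $W^{1,1}$ for arcs, and of $L^1$ for perturbations and velocities.

**Lemma 5.2** *For each $\epsilon>0$ there is $\eta>0$ with the following property. If $(x,u)$ is a perturbed process, $u'\in L^1$ and $\|x-\bar x\|+\|u\|+\|u'\|\le\eta$, then there is a perturbed process $(x',u')$ such that*

$$\|x'-\bar x\|\le\epsilon,\qquad J(x')\le J(x)+\sigma(u-u')+\epsilon\|u-u'\|.$$

**Proof.** Suppose that the conclusion fails, for some $\epsilon$, along sequences $x_i\to\bar x$, $u_i\to0$ and $u_i'\to0$. For large $i$ we have $a_i:=\|u_i'-u_i\|>0$, since otherwise $x'=x_i$ would serve. Put $e_i=(u_i'-u_i)/a_i$ and $b_i=\sigma(-e_i)$. The numbers $b_i$ are bounded.

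Consider the triples $(x,w,s)\in W^{1,1}\times L^1\times[0,a_i]$ such that

$$\dot x=w+u_i+se_i,\qquad w(t)\in F(t,x(t)),\qquad(x(0),x(1))\in C.$$

They form a complete space under the metric $|x(0)-x'(0)|+\|w-w'\|+|s-s'|$, which dominates $\|x-x'\|$. The continuous function

$$\Psi_i(x,w,s)=[J(x)-J(x_i)-sb_i]^++\epsilon(a_i-s)$$

is non-negative, and equals $\epsilon a_i$ at $(x_i,\dot x_i-u_i,0)$.

Let $\alpha_i=(\epsilon a_i)^{1/2}$. Ekeland's theorem provides $(x_i',w_i,s_i)$, within distance $\alpha_i$ of that point, at which $\Psi_i\le\epsilon a_i$. It minimizes the sum of $\Psi_i$ and $\alpha_i$ times the distance from $(x_i',w_i,s_i)$. In particular $x_i'\to\bar x$ in $W^{1,1}$ and, along a subsequence, $w_i\to\dot{\bar x}$ a.e. For large $i$ we must have $s_i<a_i$, since otherwise $x_i'$ would satisfy the conclusion of the lemma.

This minimization is a problem of type (P) with state $(x,s,z)$. Its velocity sets are

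$$\{(w+u_i(t)+se_i(t),\ 0,\ |w-w_i(t)|)\mid w\in F(t,x)\},$$

the added constraints are $z(0)=0$ and $s(1)\in[0,a_i]$, and the cost is

$$[J(x)-J(x_i)-s(1)b_i]^++\epsilon(a_i-s(1))+\alpha_i\big(|x(0)-x_i'(0)|+z(1)+|s(1)-s_i|\big).$$

Let $(q,q_s,q_z,p,\chi,\rho)$ be a Fréchet normal to the graph of this multifunction, at a point with parameters $(x,s,z,w)$. Varying $s$ and $z$ gives $q_s=-p\cdot e_i(t)$ and $q_z=0$. Varying $(x,w)$ shows that $(q,p)$ is a Fréchet subgradient of the indicator function of $\operatorname{Gr}F(t,\cdot)$ minus $\rho|w-w_i(t)|$. By the sum rule,

$$(q,p)\in N_{\operatorname{Gr}F(t,\cdot)}(x,w)+\{0\}\times|\rho|\mathbb B.$$

These relations persist for limiting normals.

Now apply Theorem 1.1, with cost multiplier $\lambda_i$ and costate $(p_i,\chi_i,\rho_i)$. We find that $\rho_i\equiv-\lambda_i\alpha_i$ and $\chi_i(t)=-\int_0^tp_i\cdot e_i$. So $(\lambda_i,p_i)\ne0$, and we may arrange that $\lambda_i+\|p_i\|_{L^\infty}=1$. For some $\mu_i\in[0,\lambda_i]$, the remaining conditions give

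$$\begin{gathered}\dot p_i\in\operatorname{co}\{q\mid(q,p')\in N_{\operatorname{Gr}F(t,\cdot)}(x_i',w_i)\text{ for some }p'\in p_i+\alpha_i\mathbb B\},\\ p_i\cdot(w-w_i)\le\alpha_i|w-w_i|\quad\text{for all }w\in F(t,x_i'),\\ (p_i(0),-p_i(1))\in\mu_i\partial g(x_i'(0),x_i'(1))+N_C(x_i'(0),x_i'(1))+\alpha_i\mathbb B.\end{gathered}$$

Because $s_i<a_i$, the transversality condition for $s(1)$ gives

$$\lambda_i(\epsilon-\alpha_i)\le-\int_0^1p_i\cdot e_i\,dt-\mu_ib_i.\tag{8}$$

We have $|\dot p_i|\le k(1+\alpha_i)$. By (F2), a subsequence of $(\lambda_i,\mu_i,p_i)$ converges to a triple $(\lambda,\mu,p)$ such that $(\mu,p)$ satisfies (T), (W) and (EL).

If $\mu=0$, normality gives $p=0$, and so $\lambda=1$. If $\mu>0$, then $p/\mu\in\mathcal P$. In both cases $\lambda>0$, and $-\int p\cdot e_i\,dt\le\mu b_i$ for every $i$. The right side of (8) is therefore at most

$$\|p_i-p\|_{L^\infty}+|\mu_i-\mu||b_i|,$$

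which tends to zero. The left side tends to $\lambda\epsilon>0$, a contradiction. ∎

For a measurable set $S$, let $F_S(t,x)$ be $\operatorname{co}F(t,x)$ when $t\in S$, and $F(t,x)$ otherwise.

**Lemma 5.3** *For each $\epsilon>0$ there is $\eta>0$ such that*

$$J(\bar x)\le J(x)+\sigma(u)+\epsilon\|u\|$$

*whenever $\dot x\in F_S(t,x)+u$ a.e., $(x(0),x(1))\in C$, $\int_Sc\,dt\le\eta$, $\|x-\bar x\|\le\eta$ and $\|u\|\le2\eta$.*

**Proof.** We may assume that $\epsilon\le\delta$. Let $6\eta$ be the number supplied by Lemma 5.2.

By Aumann's convexity theorem, there are selections $w_j(t)\in F(t,x(t))$ that equal $\dot x-u$ off $S$ and have the same integral as $\dot x-u$ over each interval $[l/j,(l+1)/j]$. The arcs

$$x_j(t)=x(0)+\int_0^t(w_j+u)\,ds$$

have the same endpoints as $x$. They converge uniformly to $x$, and $\|x_j-\bar x\|\le3\eta$. By (H3), there are $u_j\to u$ in $L^1$ for which $(x_j,u_j)$ is a perturbed process.

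For large $j$, apply Lemma 5.2 with $u'=0$. It yields a feasible arc within distance $\delta$ of $\bar x$, and so $J(\bar x)\le J(x)+\sigma(u_j)+\epsilon\|u_j\|$. Let $j\to\infty$. ∎

**Proof of Theorem 5.1.**

(a): Take $u=0$ in Lemma 5.3. It shows that, when $S$ has sufficiently small measure, $\bar x$ remains a $W^{1,1}$ local minimizer after $F$ is replaced by $F_S$. This replacement does not alter $H$, $N(t)$ or $X$.

Apply Lemma 2.3 to the new problem, taking the set in that lemma to be empty. The resulting costate satisfies $\dot p\in\mathcal E(t,p)$ off $S$, and $\dot p\in\mathcal H_0(t,p)$ on $X$. On $S$ it satisfies $\dot p\in\mathcal E_{\rm co}(t,p)\subset\mathcal H_0(t,p)$, by Theorem 1.3.

Lemma 2.5, with $\mathcal G=\mathcal H_0$, now gives the first assertion, since normality allows us to take $\lambda=1$. The second follows by the rescaling used for Corollary 2.2.

(b): Fix $p\in\mathcal P$ and $\epsilon>0$, and take $\eta$ from Lemma 5.3. Define

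$$\phi(t,u)=\max_{p'\in\mathcal P}p'(t)\cdot u+\epsilon|u|,\qquad\Lambda(t,x,v)=\min_{w\in\operatorname{co}F(t,x)}\phi(t,v-w).$$

For some constant $M$, the function $\Lambda$ is Lipschitz in $v$ with constant $M$, and in $x$ with constant $Mk(t)$. It is non-positive when $v\in F(t,x)$. Let $\Lambda^\circ(t;d)$ denote Clarke's directional derivative of $\Lambda(t,\cdot,\cdot)$ at $(\bar x(t),\dot{\bar x}(t))$ in the direction $(d,0)$.

Take an open interval $I\subset(0,1)$ with $\int_Ic\,dt\le\eta$, and a smooth function $y$ with compact support in $I$. Apply Lemma 5.2 to the process $(\bar x,0)$, with $u'=-s\dot y$ and with tolerances tending to zero as $s\downarrow0$. This gives perturbed processes $(\xi_s,-s\dot y)$ such that $\xi_s\to\bar x$ in $W^{1,1}$ and

$$J(\xi_s)\le J(\bar x)+s\sigma(\dot y)+o(s)=J(\bar x)-s\min_{p'\in\mathcal P}\int_I\dot p'\cdot y\,dt+o(s).\tag{9}$$

Put $x_s=\xi_s+sy$. This arc has the endpoints of $\xi_s$, agrees with $\xi_s$ off $I$, and satisfies $\dot x_s\in F(t,\xi_s)$. On $I$, choose a measurable $w_s$ attaining the minimum in $\Lambda(t,x_s,\dot x_s)$, and set $u_s=\dot x_s-w_s$. Set $u_s=0$ off $I$. Then $\dot x_s\in F_I(t,x_s)+u_s$ and $\|u_s\|\le2\eta$. For small $s$, Lemma 5.3 gives

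$$J(\bar x)-J(\xi_s)\le\int_I\Lambda(t,x_s,\dot x_s)\,dt\le\int_I\big[\Lambda(t,\xi_s+sy,\dot x_s)-\Lambda(t,\xi_s,\dot x_s)\big]dt.$$

Divide by $s$, and let $s\downarrow0$ along a sequence for which $\dot x_s\to\dot{\bar x}$ a.e. The difference quotients are bounded by $Mk|y|$. So (9) and Fatou's lemma yield

$$\min_{p'\in\mathcal P}\int_I\dot p'\cdot y\,dt\le\int_I\Lambda^\circ(t;y(t))\,dt.\tag{10}$$

Both sides are Lipschitz in $y$ for the seminorm $\int k|y|\,dt$. Hence (10) holds for all bounded measurable $y$ that vanish off $I$.

Take $y$ equal to a constant $d$ on a measurable subset of $I\cap U$, and zero elsewhere. Each $p'\in\mathcal P$ satisfies $\dot p'=\dot p$ a.e. on $U$. Varying the subset and $I$, and letting $d$ range over a countable dense set, we conclude that, for a.e. $t\in U$,

$$\dot p(t)\cdot d\le\Lambda^\circ(t;d)\quad\text{for all }d\in\mathbb R^n.\tag{11}$$

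Fix $t\in U$ at which (W) holds and (11) holds for each of $\epsilon=1,\frac12,\frac13,\dots$. At this time $\phi(t,u)=p(t)\cdot u+\epsilon|u|$.

Suppose that $\Lambda(t,\cdot,\cdot)$ has gradient $(q,\hat p)$ at $(x,v)$, and let $w$ attain the minimum there. The function $\Lambda(t,x,v)-p(t)\cdot v$ is $\epsilon$-Lipschitz in $v$, so $|\hat p-p(t)|\le\epsilon$. Also

$$\Lambda(t,x',v+w'-w)\le\Lambda(t,x,v)\quad\text{for all }(x',w')\in\operatorname{Gr}\operatorname{co}F(t,\cdot),$$

so $(q,\hat p)$ is a Fréchet normal to this graph at $(x,w)$.

By (W), the only minimizer at $(\bar x(t),\dot{\bar x}(t))$ is $w=\dot{\bar x}(t)$. Minimizers at nearby points therefore converge to $\dot{\bar x}(t)$. It follows from (11) and (F3) that

$$\dot p(t)\cdot d\le\max\{q\cdot d\mid(q,\hat p)\in N_{\operatorname{Gr}\operatorname{co}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t)),\ |\hat p-p(t)|\le\epsilon\}.$$

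Let $\epsilon\downarrow0$, using the bound $|q|\le k(t)|\hat p|$ and closedness of the normal cone. For every $d$, we obtain $q\in\mathcal E_{\rm co}(t,p(t))$ with $\dot p(t)\cdot d\le q\cdot d$. This set is compact and convex, so it contains $\dot p(t)$. Theorem 1.3 completes the proof. ∎

## 6 Finite Lagrangian Problems

Vinter traced the error in [4] to the assumption that $W^{1,1}$ local minimizers of finite Lagrangian problems, of the kind studied in [6], satisfy the partially convexified Hamiltonian inclusion. We show that the assumption is correct in two classical cases. Consider

$$(Q)\qquad\text{Minimize }g(x(0),x(1))+\int_0^1L(t,x(t),\dot x(t))\,dt\quad\text{subject to }(x(0),x(1))\in C,$$

with $g$ and $C$ as in (H1). Assume:

(L): $L$ is measurable in $t$. On each bounded set of pairs $(x,v)$, it is bounded and Lipschitz, uniformly in $t$. Also $L(t,x,v)/|v|\to\infty$ as $|v|\to\infty$, uniformly in $t$ and in $x$ from bounded sets.

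Write $h(t,x,p)=\max_v\{p\cdot v-L(t,x,v)\}$.

**Theorem 6.1** *Assume (L), and let $\bar x$ be a Lipschitz continuous $W^{1,1}$ local minimizer for (Q). Suppose either that $n=1$, or that $L(t,\bar x(t),\cdot)$ is differentiable at $\dot{\bar x}(t)$ for a.e. $t$. Then there is $p\in W^{1,1}$ satisfying (T) with $\lambda=1$, and*

$$-\dot p(t)\in\operatorname{co}\{q\mid(q,\dot{\bar x}(t))\in\partial_{x,p}h(t,\bar x(t),p(t))\}\quad\text{a.e.}$$

**Proof.** Let $\kappa$ be a Lipschitz constant for the functions $L(t,\bar x(t),\cdot)$ on the ball of radius $\|\dot{\bar x}\|_{L^\infty}+1$. Choose a larger radius $r$ such that the maximum defining $h$ is attained in $r\mathbb B$ whenever $|x-\bar x(t)|\le1$ and $|p|\le\kappa+1$.

Adjoin a state $y$ with $y(0)=0$, take the cost $g+y(1)$, and put

$$F(t,x,y)=\{(v,L(t,x,v)+\theta)\mid|v|\le r,\ 0\le\theta\le1\}.$$

The arc $\bar x$, together with its accumulated running cost, is a $W^{1,1}$ local minimizer for this problem. Every $(p,-\mu)\in N(t)$ satisfies $\mu\ge0$ and

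$$p\cdot(v-\dot{\bar x})\le\mu\big(L(t,\bar x,v)-L(t,\bar x,\dot{\bar x})\big)\quad\text{for }|v|\le r.$$

Hence $|p|\le\kappa\mu$. In any Euler Lagrange multiplier, the costate of $y$ is the constant $-\lambda$. So the minimizer is normal.

The optimal velocity is almost never an edge point. If $n=1$, this is because the state space is a plane. In the other case, the last inequality forces $p=\mu\nabla_vL(t,\bar x,\dot{\bar x})$.

Theorem 5.1(a) therefore supplies a costate $(p,-1)$ whose reaction is a multiple of $(p(t),-1)$. The derivative of this costate has last component zero. So does every element of $\mathcal H_0$, because $H$ does not depend on $y$. It follows that the reaction vanishes.

Finally, $H(t,x,y,p,-\mu)=\mu h(t,x,p/\mu)$ near the point in question. At $\mu=1$, the limiting subgradients of $H$ are thus the vectors $(q,0,v,p\cdot v-h)$ with $(q,v)\in\partial_{x,p}h$. This gives the stated inclusion. ∎

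We end with two examples. Both have free endpoints, $g=0$ and $\bar x\equiv0$.

**A scalar example.** Let

$$L(x,v)=((|v|-1)^+)^2+3x+6|x|(1-|v|)^+.$$

We have $L\ge0$ when $|v|\le\frac12$, and $L(0,\cdot)\ge0$. So $p\equiv0$ satisfies the Euler Lagrange, Weierstrass and transversality conditions.

However, $h(x,p)=-3x+|p|+p^2/4$. Along $\bar x$, the Hamiltonian inclusion demands both $p\equiv0$ and $\dot p\equiv3$. Theorem 6.1 therefore shows that $\bar x$ is not a $W^{1,1}$ local minimizer. The Euler Lagrange conditions do not detect this, and Theorem 1.2 excludes only $L^\infty$ local minimality.

**A planar example.** Let

$$L(x,v)=|v_1|+v_1^2+((|v_2|-1)^+)^2+3x_1+6|x_1|(1-|v_2|)^+.$$

If $\|x\|_{W^{1,1}}\le\frac16$ and $I$ is an interval of length $\frac13$, then $\int_I(1-|\dot x_2|)^+dt\ge\frac16$. Consequently

$$3\int_I|x_1|\,dt\le\min_I|x_1|+\int_I|\dot x_1|\,dt\le\int_I\big(6|x_1|(1-|\dot x_2|)^++|\dot x_1|\big)dt.$$

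Summing over three such intervals shows that $\bar x$ is a $W^{1,1}$ local minimizer. Here

$$h(x,p)=-3x_1+\tfrac14((|p_1|-1)^+)^2+|p_2|+\tfrac14p_2^2.$$

Even the fully convexified inclusion demands $\dot p_1\equiv3$ and $|p_1|\le1$ on $[0,1]$, which is impossible. So Theorem 6.1 fails in dimension two if differentiability in the velocity is omitted.
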